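# HOW MUCH CAN A SINGLE-MODE ANALYSIS OVERESTIMATE AN OPTIMAL EIGENVALUE?

Claude

*Autonomous unpublished manuscript*

The first eigenvalue of a structure of given volume is maximized, the stiffness being the $p$-th power of the cross-section. We estimate the worst factor by which an analysis using $n$ modes overestimates the maximum, over all structures with at most $k$ redundant constraints and all bounds on the cross-section. For one mode this factor is bounded if $p<1$ and equals $2\log k+O(\log\log k)$ if $p=1$. If $p>1$ it lies, up to constants and a logarithm, between two powers of $k$ with exponents proportional to $p-1$. The three kinds of growth already occur for the clamped column under additional linear constraints.

## 1. INTRODUCTION

Tadjbakhsh and Keller [16] designed the strongest clamped column from a single buckling mode and predicted the normalized load $16\pi^2/3\approx52.64$. Olhoff and Rasmussen [13] found that the optimum has a double eigenvalue and the load $52.36$; for rigorous treatments see [3] and [4]. Liu and Rubio [11] extended the corrected optimality condition to an abstract eigenvalue problem. Their proof first finds, for each competing design, one mode which rules it out to first order. A minimax lemma then produces one mixture of modes, a matrix $(d_{ij})$, which serves for all competitors. The early theory amounts to requiring this matrix to have rank one. For the column, that changed the predicted load by half a percent. We ask how large the error can be in general, and how many modes remove it.

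For linear stiffness, $p=1$, the question is related to Grothendieck's inequality. Without redundancies and without bounds on the design, the worst factor is $\pi/2$ (see [8]), and its $n$-mode version is found in [2]. A sharp constant given by a Gaussian moment appears in [9], and part (i) of our theorem is a version of that known argument. In the presence of constraints, [12] gives a bound which is logarithmic in the number of members of a discrete structure, and so is of no use for a continuous one. The results of Kislyakov and Pisier on quotients of $L^1$ (see [14]) give a finite constant, and we regard the order $\log k$ for $p=n=1$ as implicit in the K-convexity methods used there.

For $p=1$ we find the sharp asymptotic constant for every number of modes. For $p>1$, which includes the solid cross-sections $p=2$ and $p=3$, we know of no earlier result. We show that the logarithmic law fails there and is replaced by power growth. The exact exponent of this growth is not determined.

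Let $V$ be a Hilbert space and $L$ an isomorphism of $V$ onto a closed subspace of $L^2(0,1)$. Suppose that $R=(LV)^\perp$ has finite dimension, called the *redundancy* (the degree of static indeterminacy). Let $b\ne0$ be a compact, symmetric, nonnegative bilinear form on $V$. For $p>0$ and $0<\alpha\le1\le\beta<\infty$ put

$$a(\sigma,z,y)=\int_0^1\sigma^p\,Lz\,Ly\,dx,\qquad U=\Big\{\sigma:\ \alpha\le\sigma\le\beta,\ \int_0^1\sigma\,dx=1\Big\}.$$

We call these data a *structure*, and consider

$$\Lambda=\sup_{\sigma\in U}\lambda(\sigma),\qquad \lambda(\sigma)=\inf_{b(z,z)=1}a(\sigma,z,z).\tag{AEP}$$

The column of [11] has $V=H_0^2(0,1)$, $Lz=z''$, $b(z,y)=\int z'y'$ and redundancy 2.

For $y,z\in V^n$ we sum the forms over the components, and abbreviate $b(z)=b(z,z)$ and $a(\sigma,z)=a(\sigma,z,z)$. The compliance under the loads $b(y_i,\cdot)$ is

$$\mathcal C(\sigma,y)=\sup_{z\in V^n}\{2b(y,z)-a(\sigma,z)\}=\sup_{z\neq0}\frac{b(y,z)^2}{a(\sigma,z)}.$$

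For every $n$ one has $1/\lambda(\sigma)=\sup_{b(y)=1}\mathcal C(\sigma,y)$. An $n$-mode analysis optimizes the design against $n$ given modes. The best estimate of $\Lambda$ obtainable in this way is the number $\Lambda_n$ defined by

$$\frac1{\Lambda_n}=\sup_{y\in V^n,\ b(y)=1}\ \inf_{\sigma\in U}\mathcal C(\sigma,y).$$

Clearly $\Lambda\le\Lambda_n\le\Lambda_1$. We denote by $\Gamma_n(p,k)$ the supremum of $\Lambda_n/\Lambda$ over all structures with exponent $p$ and redundancy at most $k$. It is estimated in the next two sections.

## 2. THE MAIN RESULT

We first recall a minimax theorem of Fan [5].

**Lemma 2.1.** Let $\{f_t\}$ be a family of concave upper semicontinuous real functions on a compact convex set. Suppose that every convex combination of two members of the family majorizes some member. Then $\max_\sigma\inf_tf_t(\sigma)=\inf_t\max_\sigma f_t(\sigma)$.

For $x\ge0$ let $\theta(x)\ge1$ be the root of $\theta-1-\log\theta=x$. The function $\theta$ is increasing and concave, $\theta(0)=1$, and $\theta(x)\le2x+2$. For $p<1$ put

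$$q=\frac1{1-p},\qquad \gamma_{p,n}=\big(\mathbb E(\chi_n^2/n)^q\big)^{1/q},$$

where $\chi_n^2$ is a chi-square variable. Positive constants $c,C$ are absolute unless they carry a subscript.

**Theorem 2.1.** Let $k\ge3$ and $n\ge1$.

(i) If $p<1$, then $\Gamma_n(p,k)\le\gamma_{p,n}$, and $\Gamma_n(p,k)\to\gamma_{p,n}$ as $k\to\infty$.

(ii) Uniformly in $n$,

$$\Gamma_n(1,k)=\Big(1+O\Big(\frac{\log\log k}{\log k}\Big)\Big)\,\theta\Big(\frac{2\log k}n\Big).$$

In particular $\Gamma_1(1,k)=2\log k+O(\log\log k)$.

(iii) If $p>1$, then

$$c_p\,n^{-p}\,k^{(p-1)/10^5}\le\Gamma_n(p,k)\le C_p\,k^{p-1}\log k .$$

**Proof.** For $p\le1$ the idea is to replace an optimal mixture of modes by a Gaussian combination, truncate it, and repair the $k$ constraints which the truncation violates. For $p>1$ we linearize the stiffness at a suitable design. The lower bound in (iii) is proved in Section 3.

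*Step 1. Duality.* If $y\in V$ and $b(y,z)=\int Y\,Lz$ for all $z$, then the principle of complementary energy gives

$$\mathcal C(\sigma,y)=\min_{r\in R}\int\sigma^{-p}(Y+r)^2.\tag{2.1}$$

In Steps 1 to 3 let $p\le1$. The set $U$ is weakly compact in $L^2$, and $a(\cdot,z)$ is concave and weakly upper semicontinuous. Hence an optimal design $\sigma^*$ exists. Moreover

$$\Lambda_n=\inf_{z\in V^n,\ b(z)=1}\ \max_{\sigma\in U}a(\sigma,z).\tag{2.2}$$

Indeed, call the right side $\mu$. If $b(z)=1$ then $\mathcal C(\sigma,z)\ge1/a(\sigma,z)$, so $\Lambda_n\le\mu$. If $b(y)=1$, Lemma 2.1 applied to $a(\cdot,z)-2b(y,z)$ gives

$$\inf_\sigma\mathcal C(\sigma,y)\le\sup_z\{2b(z)^{1/2}-\mu b(z)\}\le1/\mu .$$

Now apply Lemma 2.1 to the functions $a(\cdot,w)$, where $w$ runs over all finite families with $b(w)=1$. Convex combinations correspond to concatenation of rescaled families. For any $\Lambda'>\Lambda$ we obtain such a family with

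$$\int\sigma^pF^2\le\Lambda'\quad(\sigma\in U),\qquad F=\Big(\sum_j(Lw_j)^2\Big)^{1/2}.$$

Let $\zeta_i=n^{-1/2}\sum_jg_{ij}w_j$ for $1\le i\le n$, with independent standard Gaussians $g_{ij}$. Write $L\zeta=F\xi$, with $\xi=0$ where $F=0$. Then $\mathbb E\,b(\zeta)=1$, and $|\xi(x)|^2$ has the law of $\chi_n^2/n$ wherever $F(x)>0$.

*Step 2. The upper bound in (i).* By (2.2), $\Lambda_nb(\zeta)\le\max_\sigma\int\sigma^pF^2|\xi|^2$. Choose a random near-maximizer $\sigma$ measurably from a countable dense subset of $U$. Hölder's inequality gives $\mathbb E(\sigma^p|\xi|^2)\le\gamma_{p,n}(\mathbb E\sigma)^p$ pointwise, and $\mathbb E\sigma\in U$. Hence $\Lambda_n\le\gamma_{p,n}\Lambda'$.

*Step 3. The upper bound in (ii).* The space $FR\subset L^1$ has dimension at most $k$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $\phi_j$ with biorthogonal functions $\psi_j$ such that $\|\phi_j\|_1=\|\psi_j\|_\infty=1$. For $t\ge1$ put

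$$\xi^+=(1-t/|\xi|)_+\,\xi,\qquad \xi^0=\sum_j\psi_j\int\phi_j\xi^+,\qquad\Theta=\sum_j\int|\phi_j||\xi^+|.$$

The components of $F(\xi^+-\xi^0)$ are orthogonal to $R$, so this function equals $L\zeta'$ for some $\zeta'\in V^n$. Also $|\xi^0|\le\Theta$ and $|L(\zeta-\zeta')|\le(t+\Theta)F$.

Apply (2.2) to $\zeta-\zeta'$, and apply $\Lambda b\le a(\sigma^*,\cdot)$ to $\zeta'$. For $B=b(\zeta)^{1/2}$ we get

$$B\le(\Lambda'/\Lambda_n)^{1/2}(t+\Theta)+(\Lambda'/\Lambda)^{1/2}(\varepsilon+\Theta),\qquad \varepsilon^2=\frac1{\Lambda'}\int\sigma^{*p}F^2|\xi^+|^2.\tag{2.3}$$

Let $\delta=\mathbb E(X1_{X>t^2})$, where $X=\chi_n^2/n$. Then $\mathbb E\varepsilon^2\le\delta$. For fixed $x$ with $F(x)>0$, an orthogonal change of the family $w$ makes $\xi_i(x)=n^{-1/2}g_{i1}$. Therefore

$$\mathbb E(B^2\mid\xi(x))=b(w_1)|\xi(x)|^2+1-b(w_1)\le\max(1,|\xi(x)|^2).$$

It follows that $\mathbb E(B|\xi^+(x)|)\le\delta$, and so $\mathbb E(B\Theta)\le k\delta$. Multiply (2.3) by $B$, take expectations and let $\Lambda'\to\Lambda$. This gives

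$$1\le t(\Lambda/\Lambda_n)^{1/2}+\sqrt\delta+2k\delta.\tag{2.4}$$

The identity $\mathbb E(Xe^{unX/2})=(1-u)^{-n/2-1}$, with $u=1-t^{-2}$, yields

$$\delta\le t^2\exp\big(-\tfrac n2(t^2-1-\log t^2)\big).$$

Choose $t^2=\theta(2(\log k+2\log\log k)/n)$. Then $k\delta\le C/\log k$, and by concavity

$$t^2\le(1+2\log\log k/\log k)\,\theta(2\log k/n).$$

Thus (2.4) proves the bound for large $k$. The remaining $k$ follow by monotonicity in $k$.

*Step 4. The upper bound in (iii).* It suffices to take $n=1$. Choose $\sigma_0\in U$ with $\lambda(\sigma_0)\ge\Lambda/2$. In the manner of Lewis [10], let $\sigma=(\sigma_0+\sigma_1)/2$, where $\sigma_1\in U$ minimizes $\det(\int\sigma^{-p}r_ir_j)$ for a basis $r_i$ of $R$. The minimum exists because each $\int\sigma^{-p}r^2$ is weakly lower semicontinuous. We have $\lambda(\sigma)\ge2^{-p-1}\Lambda$.

Put $\|f\|^2=\int\sigma^{-p}f^2$. Take the $r_i$ orthonormal in this norm, and let $\ell=\sigma^{-p}\sum r_i^2$. Differentiating the determinant gives

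$$\int\ell\,\tau/\sigma\le\int\ell\,\sigma_1/\sigma\le2k\qquad(\tau\in U).\tag{2.5}$$

Consider the structure with exponent 1 and form $\tilde a(\tau,z)=\int\sigma^{p-1}\tau(Lz)^2$. It has the same redundancy. Since $\sigma^{p-1}\tau\le((1-1/p)\sigma+\tau/p)^p$, its optimal value is at most $\Lambda$. Hence $\tilde\Lambda_1\le\Gamma\Lambda$, where $\Gamma=\Gamma_1(1,k)\le C\log k$.

Let $b(y)=1$, and choose $\tau\in U$ with $\mathcal C(\tau,y)\le2/\Lambda_1$. Let $Y_0$ and $Y=Y_0+r$ be the optimal functions in (2.1) for $\sigma$ and $\tau$ respectively. Then $\|Y_0\|^2\le2^{p+1}/\Lambda$.

For $K\ge8k$ put $\Omega=\{\tau>K\sigma\}$. Since $\sigma^{-p}r^2\le\ell\|r\|^2$, (2.5) gives $\|r1_\Omega\|\le\|r\|/2$, and so $\|r1_\Omega\|\le\|r1_{\Omega^c}\|$. Consequently

$$\|Y1_\Omega\|\le2\|Y_0\|+\|Y1_{\Omega^c}\|,\qquad\|Y1_{\Omega^c}\|^2\le2K^p/\Lambda_1.$$

Using $Y$ in the complementary energy of $\tilde a$, we find

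$$\tilde{\mathcal C}(\tau,y)\le\int\frac{Y^2}{\sigma^{p-1}\tau}\le K^{p-1}\int_{\Omega^c}\frac{Y^2}{\tau^p}+\frac{\|Y1_\Omega\|^2}K\le\frac{6K^{p-1}}{\Lambda_1}+\frac{2^{p+4}}{K\Lambda}.$$

As $y$ is arbitrary, the right side is at least $1/(\Gamma\Lambda)$. Taking $K=\max(8k,2^{p+5}\Gamma)$ gives $\Lambda_1\le12\,\Gamma K^{p-1}\Lambda$.

*Step 5. The lower bounds in (i) and (ii).* Identify $\mathbb R^N$ with the step functions on $N$ equal intervals. A subspace $R\subset\mathbb R^N$ and a linear map $T:\mathbb R^d\to\mathbb R^N$ which is injective modulo $R$ define a structure

$$V=R^\perp\subset L^2,\qquad L=\mathrm{id},\qquad b(f)=|T^*f|^2,\qquad\beta=N.\tag{2.6}$$

Let $N=k+d$, and let $u_1,\dots,u_N$ be independent standard Gaussian vectors in $\mathbb R^d$, regarded as a step function $u$. Choose $R$ and $T$ so that $V$ consists of the functions whose interval averages are $(u_e\cdot h)_e$ for some $h\in\mathbb R^d$, and $b=|h|^2$. The redundancy is $k$.

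Put $q=\infty$ if $p=1$. Testing with the $d$ components of $u$ gives the first inequality below. The second follows from (2.2) and Jensen's inequality, using the designs $\alpha+(1-\alpha)\tau$ with $\tau$ a step density:

$$\Lambda\le\frac1d\big\||u|^2\big\|_q,\qquad\Lambda_n\ge(1-\alpha)^p\inf_H\big\||H^Tu|^2\big\|_q.\tag{2.7}$$

Here $H$ runs over the $d\times n$ matrices of Hilbert–Schmidt norm 1. For fixed $H$, the variable $|H^Tu_e|^2$ has the law of $\sum_{i\le n}\mu_ig_i^2$, where $\mu_i\ge0$ and $\sum\mu_i=1$.

If $p<1$, the $L^q$ norm of this variable is at least $\gamma_{p,n}$, by convexity and symmetry in $\mu$. Let $N\to\infty$, using the uniform law of large numbers on the compact set of matrices $H$. Then let $d\to\infty$ and $\alpha\to0$. This proves (i).

Let $p=1$ and let $k$ be large. If $n>\log^3k$, then $\theta(2\log k/n)\le1+C/\log k$ and there is nothing to prove. Otherwise put

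$$d=\lceil\log^3k\rceil,\qquad\alpha=1/\log k,\qquad\theta'=\theta\big(2(\log k-10\log\log k)/n\big).$$

By the usual chi-square tail bound, $\max_e|u_e|^2\le d(1+C/\log k)$ with probability at least $3/4$.

The centered variable $S=\sum(\mu_i-1/n)g_i^2$ satisfies $\mathbb ES^4\le15(\mathbb ES^2)^2$, so $\mathbb P(S\ge0)\ge1/60$ by Hölder's inequality. The event $S\ge0$ is independent of $\sum g_i^2$. Integrating the chi-square density over $[n\theta',n\theta'+1]$ and using Stirling's formula, we get

$$\mathbb P\big(|H^Tu_e|^2\ge\theta'\big)\ge\frac{\mathbb P(\chi_n^2\ge n\theta')}{60}\ge\frac{c\log^{10}k}{k\,\theta'\sqrt n}\ge\frac{c\log^{7}k}k.$$

The matrices $H$ have a net of mesh $1/(\sqrt d\log k)$ with at most $\exp(C\log^6k\log\log k)$ points. By a union bound, with positive probability we also have $\max_e|H^Tu_e|\ge\sqrt{\theta'}-C/\log k$ for every $H$. Finally $\theta'\ge(1-10\log\log k/\log k)\,\theta(2\log k/n)$ by concavity. Thus (2.7) proves (ii). □

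**Remark 2.1.** Let $p\le1$. Suppose that a design satisfies the first-order condition of [11] with a positive semidefinite matrix $(d_{ij})$ of rank $n$ and a nonzero multiplier for the objective. Allow the eigenfunctions to belong to any one eigenvalue $\lambda$. By concavity and (2.2), $\lambda\ge\Lambda_n$. So every solution of the rank-one condition predicts a load of at least $\Lambda_1$.

**Remark 2.2.** Fix $\varepsilon>0$, and ask how many modes guarantee $\Lambda_n\le(1+\varepsilon)\Lambda$ for all structures of redundancy at most $k$. For $p<1$ the number is bounded in $k$. For $p=1$ it is asymptotic to $2\log k/(\varepsilon-\log(1+\varepsilon))$. For $p>1$, any sufficient number grows at least like a power of $k$.

## 3. THE LOWER BOUND FOR $p>1$

We construct a structure in which each load can be carried by few members, whereas a choice of forces depending linearly on the load must use many more. Two classical results are needed.

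The Sauer–Shelah lemma [15] states that a family of more than $\sum_{i<j}\binom Ni$ subsets of an $N$-element set cuts out every subset of some $j$-element set. Kashin's theorem [7] states that $\mathbb R^{2d}$ has a $d$-dimensional subspace on which $\|x\|_1\ge c_0\sqrt d\,|x|$, with $c_0>0$ absolute.

Let $Q$ be a sufficiently large power of 16, and put

$$D=512,\quad\eta=\frac4D,\quad m=Q^{D/2},\quad M=mQ^\eta,\quad N=Q^{D+1},\quad d=\Big\lfloor\frac m{2D+2}\Big\rfloor.$$

For a set $J$ of columns of a matrix, $\partial J$ denotes the set of rows in which some column of $J$ is nonzero.

**Lemma 3.1.** There is an $mQ\times N$ matrix $A$ with entries $0,\pm1$ and exactly $D$ nonzero entries in each column, which has the following properties.

(a) $|\partial J|\ge(\frac12-\eta)D|J|$ whenever $|J|\le M$.

(b) $|\partial J|\ge(1-\eta)D|J|$ whenever $|J|\le Q$.

(c) There is a set $I$ of $2d$ columns such that every vector in $\{\pm1\}^I$ extends to a vector in $\ker A\cap\{0,\pm1\}^N$ with at most $6m$ nonzero entries.

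**Proof.** Give each column, independently, $D/2$ entries $+1$ and $D/2$ entries $-1$ in uniformly random positions. Expose the entries of $j$ columns one at a time. Each falls in a row already used with conditional probability at most $2Dj/(mQ)$. So the probability that some set of $j$ columns has more than $\nu j$ repetitions is at most

$$\Big[\frac{3N}j\,2^D\Big(\frac{2Dj}{mQ}\Big)^{\nu}\Big]^j.$$

For $\nu=D/2+4$ and $j\le M$ the bracket is $O(Q^{-1+3\eta})$. For $\nu=4$ and $j\le Q$ it is $O(Q^{-D})$. Summing over $j$, we see that some matrix satisfies (a) and (b).

For (c) we count walks in a signed version of the Kikuchi graph of [17] and [6]. Its vertices are the $m$-element sets of rows. A column $A_e$ gives an edge between $S$ and $S'$ if $1_{S'}-1_S=\pm A_e$. The ratio of the number of edges to the number of vertices is

$$N\binom{mQ-D}{m-D/2}\Big/\binom{mQ}m\ge\tfrac12NQ^{-D/2}=\tfrac12mQ.$$

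Hence some subgraph has minimum degree at least $mQ/2$. The edges at a vertex come from distinct columns. From a fixed vertex $S$ of the subgraph there are therefore at least $(mQ/4)^{3m}$ walks of length $3m$ which use no column twice.

A walk ending at $S'$ defines a vector $y\in\{0,\pm1\}^N$ with $3m$ nonzero entries and $Ay=1_{S'}-1_S$. Each $y$ comes from at most $(3m)!$ walks, so there are at least $(Q/12)^{3m}$ such vectors. By averaging, we may change the signs of some columns so that at least $(Q/24)^{3m}$ of these vectors become nonnegative. This does not affect (a) or (b).

There are at most $(3Q)^m$ endpoints. Thus at least $Q^m\ge N^{2d}$ sets $J$ of size $3m$ have the same value of $A1_J$. By the Sauer–Shelah lemma they cut out all subsets of a set $I$ of size $2d$. Given signs on $I$, choose $J$ and $J'$ which meet $I$ in the positive and the negative positions respectively. Then $1_J-1_{J'}$ is the required vector. □

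For a matrix $Z$ with Euclidean rows $Z_1,\dots,Z_N$, write $\|Z\|_1=\sum|Z_e|$. The next lemma says that a solution of $AZ=0$ concentrated on about $M$ rows is close to a matrix of rank much smaller than $m$. Its last part adapts the trace argument of Arora, Barak and Steurer [1].

**Lemma 3.2.** Let $AZ=0$, $Z\ne0$ and $t=\|Z\|_1/M$. Suppose that $\sum_e\min(|Z_e|,t)\le\eta\|Z\|_1$. Then there is an orthogonal projection $P$ of corank at most $10M/\sqrt Q$ such that $\|ZP\|_1\le\frac12\|Z\|_1$.

**Proof.** Normalize $\|Z\|_1=1$ and discard the indices with $Z_e=0$. Put $w_e=|Z_e|$, $u_e=Z_e/w_e$ and $H=\{e:w_e>t\}$. Then $|H|\le M$. Write $e\sim v$ if $A_{ve}\ne0$. For any nonnegative function $\varphi$,

$$\sum_v\max_{e\sim v}\varphi_e=\int_0^\infty|\partial\{\varphi>x\}|\,dx.\tag{3.1}$$

In each row $v$ meeting the remaining indices, choose $e(v)\sim v$ of largest weight $w_e$. Join every other $e\sim v$ to $e(v)$ by a link of weight $w_e$ and sign $-A_{ve}A_{ve(v)}$. Since $AZ=0$,

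$$\Delta_v=\sum_{e\sim v}w_e-2w_{e(v)}\ge0.$$

By (3.1) and (a),

$$\sum_vw_{e(v)}\ge(\tfrac12-\eta)D\sum_e(w_e-t)_+\ge(\tfrac12-\eta)(1-\eta)D.$$

Hence $\Delta=\sum_v\Delta_v\le3\eta D$. The total weight of the links at $e$ is

$$\pi_e=Dw_e+\sum_{v:\,e(v)=e}\Delta_v.$$

Therefore $\sum_e\pi_e\le(1+3\eta)D$ and $\pi(H^c)\le4\eta D$.

Let $\mathcal P$ be the self-adjoint operator on $\ell^2(\pi)$ whose quadratic form is $2\sum\pm w_ef_ef_{e(v)}$. The sum runs over the links with both ends in $H$, taken with their signs. Its norm is at most 1, and it acts on vector-valued functions by components.

For $f=u$, the same sum over *all* links equals $2\sum_vw_{e(v)}=D-\Delta$, because $AZ=0$. Thus

$$\langle u,\mathcal Pu\rangle\ge D-\Delta-2\pi(H^c)\ge(1-11\eta)D.$$

Let $\Pi$ be the spectral projection of $\mathcal P$ for $[\frac12,1]$, and let $u'=\Pi u$. Since $\langle u,\mathcal Pu\rangle\le\|u\|^2-\frac12\|u-u'\|^2$, we have $\|u-u'\|^2\le28\eta D$. The vectors $u'_e$ span a space of dimension at most $\operatorname{rank}\Pi$. If $P$ projects onto its orthogonal complement, then

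$$\|ZP\|_1\le\sum_e w_e|u_e-u_e'|\le\sqrt{28\eta}<\tfrac12.$$

It remains to bound $\operatorname{rank}\Pi$. Let $\mathcal S$ be the operator $\mathcal P$ with all link signs made positive. It has nonnegative entries, $\mathcal S1\le1$, and it is a contraction of $\ell^1(\pi)$.

If $|J|\le Q$, then by (3.1) and (b) the links inside $J$ have total weight at most

$$\sum_v\Big(\sum_{e\in J,\,e\sim v}w_e-\max_{e\in J,\,e\sim v}w_e\Big)\le\eta D\sum_{e\in J}w_e\le\eta\,\pi(J).$$

Let $f\ge0$ be supported in $J$. Applying this estimate to the level sets of $f^2$ gives $\sum w_e\min(f_e,f_{e(v)})^2\le\eta\|f\|^2$, where the sum is over links. Trivially $\sum w_e\max(f_e,f_{e(v)})^2\le\|f\|^2$. By the Cauchy–Schwarz inequality, $\langle f,\mathcal Sf\rangle\le2\sqrt\eta\,\|f\|^2$. As $\mathcal S$ has nonnegative entries, $\|1_J\mathcal S1_J\|\le\frac14$.

Fix $e\in H$. Put $f_j=\mathcal S^j(1_e/\pi_e)$ and $\kappa=2/(DtQ)$. Each $f_j$ is supported in $H$, where $\pi\ge Dt$, and has $\ell^1(\pi)$ norm at most 1. So $f_j>\kappa$ at no more than $Q/2$ indices.

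Since $(f_{j+1}-\kappa)_+\le\mathcal S(f_j-\kappa)_+$, the norm of $(f_j-\kappa)_+$ decreases at least fourfold at each step. Also $\|\min(f_j,\kappa)\|^2\le\kappa$. Hence $\|f_j\|^2\le2\cdot16^{-j}/\pi_e+2\kappa$. Take $16^j=Q$, multiply by $\pi_e$ and sum over $e\in H$. We obtain

$$4^{-j}\operatorname{rank}\Pi\le\|\mathcal P^j\|_{HS}^2\le\|\mathcal S^j\|_{HS}^2\le\frac{2M}Q+4D\kappa=\frac{10M}Q.$$

Since $4^j=\sqrt Q$, the lemma follows. □

**Proof of the lower bound in Theorem 2.1 (iii).** Put $s=2/(p+1)<1$. Let $E\subset\mathbb R^I$ be a Kashin subspace, identified isometrically with $\mathbb R^d$. For $y\in\mathbb R^N$ let $\Phi y$ be the orthogonal projection of $y|_I$ onto $E$. Comparing support functions shows that the projection of $[-1,1]^I$ contains the ball of radius $c_0\sqrt d$ in $E$.

Every point of this cube has the form $\sum_{j\ge1}2^{-j}\epsilon^{(j)}$ with sign vectors $\epsilon^{(j)}$. By Lemma 3.1 (c) and the subadditivity of $|\cdot|^s$, every unit vector $h\in E$ therefore has a representation

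$$Ay=0,\qquad\Phi y=h,\qquad\sum_e|y_e|^s\le C_p\,m\,d^{-s/2}.\tag{3.2}$$

Take the structure (2.6) with $\alpha=\frac12$, with $R=\ker A\cap\ker\Phi$, and with $T:E\to\ker A$ a right inverse of $\Phi$. Its redundancy is at most $N$. By (2.1), a mode $f$ with $T^*f=h$ has compliance

$$\min\Big\{\int\sigma^{-p}y^2:\ y\in\mathbb R^N,\ Ay=0,\ \Phi y=h\Big\}.\tag{3.3}$$

For $y$ as in (3.2), the design $\sigma=\frac12+\frac12|y|^s/\int|y|^s$ gives $\int\sigma^{-p}y^2\le2^p(\int|y|^s)^{p+1}$. Hence

$$1/\Lambda_1\le C_p\,d^{-1}(m/N)^{p+1}.\tag{3.4}$$

Now fix any $\sigma\in U$. The minimizer in (3.3) is $Zh$, where $Z$ is an $N\times d$ matrix with $AZ=0$ and $\Phi Z=\mathrm{id}$. Summing over an orthonormal basis of $E$ and using Hölder's inequality, we get

$$\frac d{\lambda(\sigma)}\ge\int\sigma^{-p}|Z|^2\ge\Big(\frac1N\sum_e|Z_e|^s\Big)^{p+1}.\tag{3.5}$$

We claim that, for $Q$ large in terms of $p$,

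$$\sum_e|Z_e|^s>\eta\,(d/2)^sM^{1-s}.\tag{3.6}$$

Suppose not. For every orthogonal projection $P$ of rank at least $d/2$ we have

$$d/2\le\operatorname{tr}(\Phi ZP)\le\|ZP\|_1.\tag{3.7}$$

With $t=\|ZP\|_1/M$ it follows that

$$\sum_e\min(|Z_eP|,t)\le t^{1-s}\sum_e|Z_e|^s\le\eta\|ZP\|_1.$$

So Lemma 3.2 applies to $ZP$, regarded as a map on the range of $P$. It can be applied repeatedly as long as the rank remains at least $d/2$.

Initially $\|Z\|_1\le(\sum|Z_e|^s)^{1/s}\le M^{1/s}$. After $\lceil s^{-1}\log_2M\rceil$ steps we therefore have $\|ZP\|_1\le1$. The total loss of rank is at most $C_p\,mQ^{\eta-1/2}\log Q<d/2$. This contradicts (3.7) and proves (3.6).

Since $(1-s)(p+1)=p-1$, the inequalities (3.4), (3.5) and (3.6) give

$$\Lambda_1/\Lambda\ge c_p\,Q^{\eta(p-1)}=c_p\,N^{(p-1)/65664}.$$

For large $k$, take the largest admissible $Q$ with $N\le k$. Small $k$ are covered by decreasing $c_p$.

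Finally, $\Lambda_n\ge n^{-p}\Lambda_1$ in every structure. Indeed, given $n$ modes, choose a nearly optimal design for each one. The average of these designs is at least $1/n$ times each of them. □

## 4. SOME APPLICATIONS

The examples above were built for the purpose. We now show that the same phenomena occur with the forms of the clamped column in [11], whose form $b$ is positive definite:

$$a(\sigma,z)=\int_0^1\sigma^p(z'')^2dx,\qquad b(z)=\int_0^1(z')^2dx.$$

Let $\Gamma_n^{\rm col}(p,k)$ be the supremum of $\Lambda_n/\Lambda$ for these forms, over all $\alpha,\beta$ and all closed subspaces $V\subset H_0^2(0,1)$ of codimension at most $k-2$. The added constraints are general linear ones, not necessarily point supports.

**Proposition 4.1.** Parts (i) and (ii) of Theorem 2.1 hold for $\Gamma_n^{\rm col}$. For $p>1$ and $k\ge3$,

$$c_p\,n^{-p}\,k^{10^{-5}(p-1)/(p+1)}\le\Gamma_n^{\rm col}(p,k)\le C_p\,k^{p-1}\log k.$$

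**Proof.** Only the lower bounds need proof. Start from a structure (2.6), and mark its quantities with a superscript 0. For $z\in H_0^2$ we have

$$b(z)=\sum_{j\ge1}\Big(\int z''\phi_j\Big)^2,\qquad\phi_j=\frac{\sqrt2\cos\pi jx}{\pi j}.$$

Split each of the $N$ intervals into a large even number of equal pieces. Let $\omega=\pm1$ alternately on these pieces, and let $x\mapsto x'$ interchange the two pieces of each consecutive pair by translation. For $\varepsilon>0$ and $K\ge2d$, define $V\subset H_0^2$ by

$$\omega z''\perp R,\qquad\int z''\phi_{2i}=\varepsilon\,(T^*(\omega z''))_i\quad(i\le d),\qquad\int z''\phi_j=0\quad\text{for the other }j\le K.$$

These are at most $\dim R+K$ conditions. On $V$ we have $a(\sigma,z)=a^0(\sigma,\omega z'')$. Also $b(z)$ is the sum of $\varepsilon^2b^0(\omega z'')$ and a nonnegative form bounded by $K^{-2}\alpha^{-p}a(\sigma,z)$. The definition of $\mathcal C$ now gives

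$$\Lambda_n^{-1/2}\le\varepsilon(\Lambda_n^0)^{-1/2}+\alpha^{-p/2}/K.\tag{4.1}$$

Given $\sigma\in U$, put $\bar\sigma(x)=\frac12(\sigma(x)+\sigma(x'))$. Let $f$ be a first eigenfunction of the structure (2.6) for $\bar\sigma$, normalized so that $h=T^*f$ is a unit vector. It equals $\bar\sigma^{-p}$ times a step function, so $f(x)=f(x')$. Consider

$$g=\omega f+\varepsilon\sum_{i\le d}h_i\,\phi_{2i}/\|\phi_{2i}\|_2^2.$$

As the pieces shrink, $g$ satisfies all the conditions on $z''$, including $z''\perp1,x$, with errors tending to zero uniformly in $\sigma$. The Gram matrix of these conditions tends to a nonsingular matrix. Hence $g$ is within $o(1)$ in $L^2$ of $z''$ for some $z\in V$, and $b(z)\ge\varepsilon^2-o(1)$.

With $\kappa=\max(1,2^{p-1})$ we have $\int\sigma^pf^2\le\kappa\int\bar\sigma^pf^2\le\kappa\Lambda^0$. Moreover $|g-\omega f|\le9\varepsilon d^{3/2}$. Therefore

$$\Lambda^{1/2}\le\varepsilon^{-1}(\kappa\Lambda^0)^{1/2}+B+o(1),\qquad B=9d^{3/2}\max(1,\beta^{(p-1)/2}).\tag{4.2}$$

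For $0<\delta\le1$ choose

$$\varepsilon=\delta(\Lambda^0)^{1/2}/B,\qquad K=\big\lceil\delta^{-2}B\,\alpha^{-p/2}(\Lambda_n^0/\Lambda^0)^{1/2}\big\rceil.$$

For sufficiently small pieces, (4.1) and (4.2) give

$$\Lambda_n/\Lambda\ge\kappa^{-1}(1+2\delta)^{-4}\,\Lambda_n^0/\Lambda^0.$$

For $p<1$, let $\delta\to0$ in the examples of Step 5. For $p=1$, use the example with redundancy $\lfloor k/2\rfloor$ and take $\delta=1/\log k$. Then $K$ is bounded by a power of $\log k$, so the number of conditions is at most $k-2$ for large $k$.

For $p>1$, use the example of Section 3 with $n=\delta=1$. The upper bound in Theorem 2.1 (iii) gives $\Lambda_1^0/\Lambda^0\le C_pN^p$, so there are at most $C_pN^{p+1}$ conditions. This proves the case $n=1$, and $\Lambda_n\ge n^{-p}\Lambda_1$ gives the rest. □

The linear case also gives a version of the bound in [12] which does not depend on the dimension.

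**Proposition 4.2.** Let $X\subset\mathbb R^N$ have codimension at most $k$, where $k\ge3$, and let $G$ be a positive semidefinite matrix. Every positive semidefinite matrix $S$ with range in $X$ and $S_{ee}\le1$ satisfies

$$\operatorname{tr}(GS)\le(2\log k+C\log\log k)\max\{x^TGx:\ x\in X,\ \|x\|_\infty\le1\}.$$

The coefficient 2 cannot be decreased.

**Proof.** We may assume that $\operatorname{tr}(GS)>0$. Take $p=1$, $\beta=N$ and $L=\mathrm{id}$. Let $V$ consist of the functions whose vector $x$ of interval averages lies in $X$, and put $b=x^TGx$.

Writing $S$ as a sum of rank-one matrices gives $\Lambda\le1/\operatorname{tr}(GS)$. By (2.2), $(1-\alpha)/\Lambda_1$ is at most the maximum in the statement. Apply Theorem 2.1 (ii) and let $\alpha\to0$. The example of Step 5, with $S=(u_e\cdot u_{e'})/\max_e|u_e|^2$, shows sharpness. □
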